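# THE SETS ON WHICH PROBLEMS OF MAYER HAVE A MINIMUM

Claude

*Autonomous unpublished manuscript*

In Bliss's form of the problem of Mayer¹ one seeks the least value of a function $g[a,b,y(a),y(b)]$ on the absolutely continuous arcs $y(x)$, $a\le x\le b$, which satisfy

$$\phi_\alpha(x,y,y')=0,\qquad \psi_\mu[p;a,b,y(a),y(b)]=0 .$$

We have written into the end conditions a parameter $p$, ranging over a cube $[0,1]^m$. It may give the position of an end point or the value of an isoperimetric constant. The set of $p$ for which a least value exists will be called the *solvability set* of the problem. An existence theorem exhibits a part of this set, and a necessary and sufficient condition would describe all of it. This paper determines which sets can occur.

Graves² separated the unknowns into independent functions $y$ and dependent functions $z$, connected by equations

$$z_\sigma'=h_\sigma(x,y,y',z).\tag{1}$$

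His existence theorem rests on four principal restrictions. The $h_\sigma$ are monotone in $z$, they are convex in $y'$, one of them grows faster than $|y'|$, and the end conditions leave $z(b)$ free. He remarked that severe restrictions were to be expected, and that the isoperimetric problems of Tonelli and McShane³ were not covered.

We shall show that if any one of the four is withdrawn, the other hypotheses being kept, then *every analytic (Suslin) subset of the cube is the solvability set of a problem with polynomial data*. This happens for a simple integral whose integrand is a coercive polynomial of degree four. It also happens for an isoperimetric problem whose two integrands are strictly convex polynomials of degree four. Hence no criterion which defines a Borel set of parameters can be necessary and sufficient for existence in these classes.

For the general problem the answer is a larger class of sets. *The solvability sets of problems of Mayer with continuous data are exactly the sets obtained by Suslin's operation from complements of analytic sets.* For each $m$ they all come from one polynomial problem, by varying one additional initial value.

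These theorems are stated in §2 and proved in §3. They use a large number of functions $y_i$. In §4 we show that four functions suffice for a non-Borel solvability set if the degree is unrestricted. We also find the exact logical complexity of the existence question for rational polynomial data, and give a quartic problem which has minimizing arcs but no hyperarithmetical one. Part II treats the parametric problem of minimizing a positive regular integral among curves of given length. All the examples are highly degenerate, and nothing is asserted about typical problems.

Many sufficient conditions have been found since Graves wrote, with and without convexity, and there are also generic existence theorems.⁴ On the negative side, Łojasiewicz and Sussmann gave attainable sets which are not subanalytic, and Denef and Lipshitz proved undecidability theorems for algebraic differential equations. Ahmadi and Zhang proved that attainment of the minimum is NP-hard for finite-dimensional polynomial problems, where it is decidable.⁵ Closest in spirit is the work of Asarin and Maler, and of Bournez. They made discontinuous vector fields perform infinitely many steps of a computation in finite time, and so reached levels of the arithmetical and hyperarithmetical hierarchies.⁶ The sets obtained here go beyond both hierarchies.

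Besides that compression of time, we borrow the alternating registers of Branicky and the observation of Chandra, and of Apt and Plotkin, that unbounded choice leads to $\Sigma^1_1$ sets. Diophantine descriptions of non-Borel sets of reals have been used by Hanson.⁷ The step which joins these devices to the calculus of variations comes from the rapidly described small circles in Graves's footnote to his Theorem 4. A circle can be described at a fixed positive speed if its radius is positive, however small, but not if its radius is zero. Polynomial equations in bounded quantities can therefore express a strict inequality.

For the facts used from descriptive set theory and recursion theory the reader may consult Kechris, Moschovakis and Rogers.⁸

> ¹ Transactions of the American Mathematical Society, vol. 19 (1918), pp. 305–314.
>
> ² *The existence of an extremum in problems of Mayer*, ibid., vol. 39 (1936), pp. 456–471.
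>
> ³ Tonelli, *Fondamenti di Calcolo delle Variazioni*, vol. II, pp. 468–482; McShane, in *Contributions to the Calculus of Variations*, 1930, pp. 195–243.
>
> ⁴ See McShane, Duke Mathematical Journal, vol. 7 (1940), pp. 28–61; Cesari, *Optimization—Theory and Applications*, 1983; Bressan and Piccoli, Journal of Differential Equations, vol. 116 (1995), pp. 318–337; Zaslavski, Abstract and Applied Analysis, 2005, pp. 375–421; Coron, Deng and Zhang, arXiv:2610.13070.
>
> ⁵ Łojasiewicz and Sussmann, SIAM Journal on Control and Optimization, vol. 23 (1985), pp. 584–598; Denef and Lipshitz, Journal of Symbolic Logic, vol. 54 (1989), pp. 941–950; Ahmadi and Zhang, arXiv:1803.07683.
>
> ⁶ Asarin and Maler, Journal of Computer and System Sciences, vol. 57 (1998), pp. 389–398; Bournez, Theoretical Computer Science, vol. 210 (1999), pp. 21–71.
>
> ⁷ Branicky, Theoretical Computer Science, vol. 138 (1995), pp. 67–100; Chandra, *Computable nondeterministic functions*, Symposium on Foundations of Computer Science, 1978; Apt and Plotkin, Journal of the ACM, vol. 33 (1986), pp. 724–767; Hanson, arXiv:2501.02693.
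>
> ⁸ Kechris, *Classical Descriptive Set Theory*, §§14, 25, 29; Moschovakis, *Descriptive Set Theory*, Chapter 3; Rogers, *Theory of Recursive Functions and Effective Computability*, Chapter 16.

## PART I. PROBLEMS IN NON-PARAMETRIC FORM

**1. Analytic sets and algebraic differential equations.** The symbol $|y|$ denotes the Euclidean norm. Arcs are absolutely continuous, and relations involving derivatives are to hold almost everywhere. The letter $\nu$ stands for a finite sequence of natural numbers, $\beta$ for an infinite one, and $\beta|j$ for the first $j$ terms of $\beta$. *Suslin's operation* forms from a family of sets $B_\nu$ the set

$$S=\bigcup_\beta\ \bigcap_{j\ge1}B_{\beta|j}.\tag{2}$$

A subset of $[0,1]^m$ is *analytic* if it has the form (2), each $B_\nu$ being empty or a closed box in the cube with rational vertices. It is *effectively analytic* if moreover $B_\nu$ can be computed from $\nu$.

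These are the usual boldface and lightface classes $\Sigma^1_1$. Indeed, suppose $S$ is the projection of a closed subset of $[0,1]^m\times\mathbb N^{\mathbb N}$ whose complement is the union of basic open sets $O_1,O_2,\dots$. Let a sequence $\nu$ of length $j$ code, term by term, nested closed dyadic cubes of sides $2^{-1},\dots,2^{-j}$ and a second sequence $\nu'$ of length $j$. Take $B_\nu$ empty if the coding fails, or if the product of the last cube with the neighborhood determined by $\nu'$ lies in one of $O_1,\dots,O_j$. Otherwise take $B_\nu$ to be the last cube. Then (2) holds.

We use the standard closure properties of these classes and two further facts. Some effectively analytic subsets of $[0,1]$ are not Borel sets. For each $m$ there is a *universal* effectively analytic subset of $[0,1]^{m+1}$, whose sections at the values $\gamma$ of the last coordinate are all the analytic subsets of $[0,1]^m$.

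THEOREM 1. *Let $S\subset[0,1]^m$ be effectively analytic. There is a polynomial $P(p,V,\bar V)$ with integer coefficients such that $p$ is in $S$ if and only if there is an infinite sequence of real vectors $V_0=0,V_1,V_2,\dots$ with $P(p,V_j,V_{j+1})=0$ for every $j$.*

Number the finite sequences effectively, giving the empty one the number $0$. Consider the following relation among natural numbers $n,\bar n,d,a_1,\dots,a_m,b_1,\dots,b_m$: the sequence $\nu$ numbered $\bar n$ arises from that numbered $n$ by adding one term, $d\ge 1$, and $B_\nu$ is the non-empty box $\prod[a_i/d,b_i/d]$.

This relation is recursive. By the theorem of Davis, Putnam, Robinson and Matiyasevich,⁹ there is a polynomial $D(n,r)$ with integer coefficients, where $r$ lists $\bar n,d,a_i,b_i$ and finitely many auxiliary variables, such that the relation holds exactly when $D=0$ for some natural values of the auxiliary variables.

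Now let $n$ and $r$ be real. Permit two kinds of step from $(n,r)$ to $(\bar n,\bar r)$.

(i) One component of $r$ which is at least $1$ is diminished by $1$, and nothing else changes.

(ii) We have $r=0$ and $D(n,\bar r)=0$, the first component of $\bar r$ is $\bar n$, and the components $d,a_i,b_i$ of $\bar r$ satisfy $a_i\le dp_i\le b_i$ for all $i$.

Steps of the first kind cannot follow one another indefinitely. An infinite succession of steps starting from $(0,0)$ therefore contains infinitely many of the second kind. Between two of these $r$ is brought to zero by unit subtractions, so that every $\bar r$ chosen in (ii) consists of natural numbers. Consequently the successive values of $n$ number the initial segments of a sequence $\beta$, and $p$ lies in every $B_{\beta|j}$. Conversely, such a $\beta$ supplies an infinite succession of steps.

To express the steps by a single equation, put $V=(n,r,u)$ with $u$ in $\mathbb R^{2m}$. Write each inequality $e\ge0$ occurring in a step as $e=\bar u_i^{\,2}$, using a different $i$ for each. Replace conjunctions of equations by sums of squares, and alternatives by products. This gives $P$, and proves the theorem.

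The vectors $V_j$ are in general unbounded, so we represent them by homogeneous coordinates $X=(X_0,\hat X)$ and $Y=(Y_0,\hat Y)$. With $N$ greater than the degree of $P$, put

$$Q(X,Y)=(\rho X_0Y_0)^N\,P(q/\rho,\ \hat X/X_0,\ \hat Y/Y_0),\qquad \xi=X_0Y_0 .$$

Here $\rho$ is a scalar and $q$ is in $\mathbb R^m$; their presence in $Q$ is not indicated. The function $Q$ is a polynomial which vanishes when $\xi=0$. For the unknown $y=(\rho,q,c_1,c_2,c_3,X,Y)$ we consider the equations

$$\begin{gathered}
(c_1^2-\rho^2)(c_2^2-\rho^2)=0,\qquad c_1^2+c_2^2+c_3^2-3\rho^2=0,\\
c_1c_2'-c_2c_1'+\rho\rho'=0,\qquad \rho q'-q\rho'=0,\\
(c_1+\rho)X'=0,\qquad (c_1-\rho)Y'=0,\\
(c_1^2-\rho^2)(c_2+\rho)\,Q(X,Y)=0,\qquad (c_1^2-\rho^2)(c_2-\rho)\,Q(Y,X)=0 .
\end{gathered}\tag{3}$$

Each is either free of derivatives or linear and homogeneous in them, so the system is unaffected by a change of parameter. Let $y^p$ be the point

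$$\rho=1,\quad q=p,\quad c=(1,-1,1),\quad X=(1,0,\dots,0),\quad Y=0 .$$

By a *solution* we mean an arc on an interval $0\le x\le b$ which satisfies (3) and has $y(0)=y^p$, $\rho'<0$, $\rho(b)=0$.

THEOREM 2. *Let $S$ and $P$ be as in Theorem 1.*

(i) *If some solution has $\xi\ne0$ almost everywhere, then $p$ is in $S$.*

(ii) *If $p$ is in $S$, there is a solution with $\rho=1-x$, $y(1)=0$, and $0<\xi\le1$ for $0<x<1$.*

(iii) *For every $p$ in the cube there is a solution with $\rho=1-x$, $y(1)=0$, and $\xi\equiv0$.*

*In* (ii) *and* (iii), *$|y|$, $|y'|$ and $|\xi'|$ are bounded by an integer $K$ independent of $p$.*

Along a solution $\tau=-\log\rho$ increases from $0$ to $\infty$. Since $\tau'>0$ almost everywhere, the inverse function is locally absolutely continuous, and we may use $\tau$ as parameter. Dots will denote derivatives with respect to $\tau$. We have $q/\rho=p$ throughout. The point $\kappa=(c_1/\rho,c_2/\rho)$ is bounded, lies on the four lines $\kappa_1=\pm1$, $\kappa_2=\pm1$, and satisfies

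$$\kappa_1\dot\kappa_2-\kappa_2\dot\kappa_1=1 .$$

The times at which $\kappa$ is at a corner of the square form a closed set. It has measure zero, because $\dot\kappa=0$ almost everywhere on it. On each complementary interval $\kappa$ leaves a corner and moves along one line at unit speed, in the positive sense about the origin. If it left along a ray outside the square it would be unbounded. Each interval therefore has length $2$, and in it $\kappa$ describes one side. Thus $\kappa$ goes round the square with period $8$, beginning with the side $\kappa_1=1$.

By the third line of (3), $X$ can vary only on the side $\kappa_1=-1$, and $Y$ only on the side $\kappa_1=1$. Hence there are vectors $Z_0=(1,0,\dots,0),Z_1,Z_2,\dots$ such that on $4j+2<\tau<4j+4$ the pair $(X,Y)$ equals $(Z_j,Z_{j+1})$ for even $j$ and $(Z_{j+1},Z_j)$ for odd $j$. The last line of (3) says precisely that $Q(Z_j,Z_{j+1})=0$ for all $j$. If $\xi\neq0$ almost everywhere, the first coordinate of each $Z_j$ is different from zero. Dividing by it gives a sequence $V_j$ as in Theorem 1. This proves (i).

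For (ii), take a sequence $V_j$ from Theorem 1, and let $Z_j$ be the positive multiple of $(1,V_j)$ of norm $e^{-4j}$. Put $Z_{-1}=0$. Let $\kappa$ go round the square as above, and set $q=\rho p$ and $c_3=\rho(3-|\kappa|^2)^{1/2}$. On $4j\le\tau\le4j+2$, let that one of $X,Y$ which is free pass from $Z_{j-1}$ to $Z_{j+1}$, linearly in $x$.

This interval has length $e^{-4j}(1-e^{-2})$ in $x$, so $X'$ and $Y'$ are uniformly bounded. So is $c'$, since $c/\rho$ is a periodic Lipschitz function of $\tau$. The arc tends to the origin as $x\to1$, and has the required properties. For (iii) we use the same construction with $Z_j=0$ for all $j\ge1$.

> ⁹ Every recursively enumerable relation has such a representation. See Davis, American Mathematical Monthly, vol. 80 (1973), pp. 233–269.

**2. The solvability sets.** We recall Graves's hypotheses on the equations (1), with his numbering. The point $(x,y)$ ranges over a compact region.

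(I) The function $g$ is continuous, and non-decreasing in each $z_\sigma(b)$.

(II) For each index $\sigma^*$ of a certain non-empty set, $g\to\infty$ as $z_{\sigma^*}(b)\to\infty$.

(III) The $h_\sigma$ and their first derivatives in $y'$ are continuous.

(IV) Each $h_\sigma$ is non-decreasing in every component of $z$. An alternative is allowed in which $h_\sigma$ is non-increasing in $z_\sigma$ itself.

(V) That alternative is accompanied by an integrability condition. It is automatic when $h_\sigma$ does not contain $z_\sigma$, as will always be the case here.

(VI) Each $h_\sigma$ is convex in $y'$.

(VII) Each $h_\sigma$ is non-negative.

(VIII) For some $\sigma$, $h_\sigma/|y'|\to\infty$ as $|y'|\to\infty$, uniformly for bounded $x,y,z$.

(IX) Each $h_\sigma$ is at most a constant multiple of some $h_{\sigma^*}$ plus an integrable function of $x$.

Under these hypotheses, with initial values in a compact set and continuous end conditions not involving $z(b)$, Graves's theorem gives a minimum whenever there is an admissible arc.

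A problem will be said to have *standard ends* if

$$a=0,\quad b=1,\quad y(0)=y^p,\quad y(1)=0,\quad z(0)=0,$$

where $m$ coordinates of $y^p$ are those of $p$ and the rest are constants. We place no bound on the arcs. In each of our examples, however, confining them to a sufficiently large ball leaves the solvability set unchanged, because the arcs constructed in the proof are uniformly bounded. The hypotheses are to be read on such a ball.

REPRESENTATION THEOREM. *Every effectively analytic set $S\subset[0,1]^m$ is the solvability set of a problem with standard ends and rational polynomial data, of each of the following four kinds.*

(a) *To minimize $\int_0^1L(y,y')\,dx$, where $L$ has degree four and $L\ge(|y'|^2-R^2)^2$ for some $R$. All the hypotheses except* (VI) *hold.*

(b) *To minimize $\int_0^1L(y,y')\,dx$, where $L$ is a sum of squares of polynomials of degree at most one in $y'$. All the hypotheses except* (VIII) *hold.*

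(c) *To minimize $z_3(1)$ for a system of three equations* (1). *All the hypotheses except* (IV) *hold.*

(d) *To minimize $\int_0^1F(y,y')\,dx$ subject to $\int_0^1G(y,y')\,dx=l$, where $F$ and $G$ are positive, of degree four, and have positive definite Hessians in $(y,y')$. All the hypotheses hold, but one terminal value $z_\sigma(1)$ is prescribed.*

*The same is true for every analytic set $S$, if one of the constant coordinates of $y^p$ is allowed to be a real number $\gamma$. The problem may then be chosen so that only $\gamma$ depends on $S$.*

Four is the least degree at which a non-negative polynomial can violate (VI), since one of lower degree is a convex quadratic.

Call a subset of the cube a *$C_2$-set* if it has the form (2), each $B_\nu$ being the complement of an analytic set. This is an early stage of Selivanovskii's hierarchy of $C$-sets. It includes both the analytic sets and their complements.

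CLASSIFICATION THEOREM. *A subset of $[0,1]^m$ is the solvability set of a problem of Mayer with continuous $\phi_\alpha,\psi_\mu,g$ if and only if it is a $C_2$-set. For given $m$, all these sets are obtained by varying one initial value $\gamma$ in a single polynomial problem, which satisfies* (I)–(IX) *and prescribes two terminal values $z_\sigma(1)$.*

*The solvability sets of problems of kind* (a), *with standard ends and real constants, are exactly the analytic sets.*

**3. Proof of the theorems.** Two lemmas are needed. Whenever new coordinates are adjoined to $y$, they are given the value zero at both ends, and the enlarged vector and initial point are again called $y$ and $y^p$.

LEMMA 1. *Let $S$ be effectively analytic. There are an integer $R>0$ and a polynomial $L(y,y')$ of degree four, with integer coefficients and with*

$$L\ge(|y'|^2-R^2)^2+(\rho'+1)^2,\tag{4}$$

*such that the following statements hold for arcs with standard ends.*

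(i) *There is an arc on which $L=0$ if and only if $p$ is in $S$.*

(ii) *For every $p$ there are arcs with $|y'|=R$ on which the essential supremum of $L$ is arbitrarily small.*

Adjoin to (3) an unknown $w=w_1+iw_2$ and the equations

$$\rho'+1=0,\qquad |w|^2-\xi^2=0,\qquad |w'|^2-K^2=0 .\tag{5}$$

Suppose an arc with standard ends satisfies (3) and (5). On the set where $\xi=0$ we have $w=0$, and so $w'=0$ almost everywhere there. This set must have measure zero, and $p$ is in $S$ by Theorem 2.

Conversely, let $p$ be in $S$. Take the solution of Theorem 2(ii), and put

$$w=\xi e^{i\theta},\qquad \theta(x)=\int_{1/2}^x\frac{(K^2-\xi'^2)^{1/2}}{\xi}\,dx\qquad(0<x<1).$$

Then $|w'|=K$, and $w$ tends to zero at both ends. So (3) and (5) hold on a Lipschitz arc with standard ends.

For arbitrary $p$, take instead the solution of Theorem 2(iii) with

$$w=\frac{K}{2\pi n}\,(e^{2\pi inx}-1)\qquad(n=1,2,\dots).$$

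Every equation is satisfied except the second of (5), and its error tends uniformly to zero. All the arcs just constructed, and their derivatives, have a common bound.

It remains to lower the degree. Let $e_1,e_2,\dots$ be the coordinates of $(y,y')$, now including $w$ and $w'$. Let $d$ be the greatest degree of the equations (3) and (5). Introduce an unknown $v_\mu$ for each monomial $\mu$ in the $e_i$ of degree at most $d$, including the monomial $\mathbf 1$, and one further unknown $v_*$. Replace each equation $\sum a_\mu\mu=0$ of (3) and (5) by $\sum a_\mu v_\mu'=0$, and adjoin

$$v_{\mathbf 1}'^2-1=0,\qquad v_{e_i\mu}'-e_iv_\mu'=0\quad(\deg\mu<d),\qquad \rho'+1=0,\qquad |y'|^2-R^2=0 .$$

In the last equation $y$ includes all the new unknowns. Let $L$ be the sum of the squares of the left members of this new system. It has degree four and satisfies (4).

If $L=0$, then $v_\mu'=\chi\mu$ with $\chi=v_{\mathbf 1}'=\pm1$. Therefore (3) and (5) hold, and $p$ is in $S$.

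In the other direction, choose $R$ so large that on all the arcs constructed above, $R^2$ exceeds the sum $E$ of the squares of the old derivatives and of the monomials $\mu$. Extend any such arc by

$$v_\mu'=\chi\mu,\qquad v_*'=\chi(R^2-E)^{1/2},$$

where $\chi(x)=\pm1$ is measurable. By Lyapunov's theorem, the integrals of an integrable vector function over the measurable subsets of $[0,1]$ form a convex set. One subset therefore carries exactly half of the total integral. Taking $\chi=1$ on it and $\chi=-1$ elsewhere makes all the new unknowns return to zero at $x=1$. On the extended arc $|y'|=R$ and $L=(|w|^2-\xi^2)^2$. This proves both (i) and (ii).

LEMMA 2. *A set $S\subset[0,1]^m$ is a $C_2$-set if and only if there is an analytic set $W\subset[0,1]^m\times\mathbb R$ such that $S$ consists of the $p$ for which the section $W_p$ has a least element. The set $W$ can then be taken in $[0,1]^{m+1}$.*¹⁰

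Let $W$ be analytic and non-empty, the empty case being trivial. It is the image of $\mathbb N^{\mathbb N}$ under a continuous map $(f_1,f_2)$. Let $N_\nu$ be the set of extensions of $\nu$, and let $t_\nu=\inf f_2(N_\nu)$. Define

$$B_\nu=\overline{f_1(N_\nu)}\ \setminus\ \{p:\ W_p\text{ contains a number less than }t_\nu\}.$$

Its complement is analytic. By continuity, $p$ belongs to all the $B_{\beta|j}$ exactly when $p=f_1(\beta)$ and $W_p$ contains no number less than $f_2(\beta)$. Thus (2) gives the set of $p$ for which $W_p$ has a least element.

Conversely, let $S$ be given by (2), where the $B_\nu$ have analytic complements. Assign distinct positive even numbers $n(\nu)$ to the sequences $\nu$. Let $J(p)$ consist of all the odd numbers, and of the $n(\nu)$ for which $p$ is not in $B_\nu$. Let $H$ be the family of sets $\alpha$ of positive integers such that, for some $\beta$, no $n(\beta|j)$ with $j\ge1$ is in $\alpha$.

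The family $H$ is analytic in the Cantor space, and $p$ is in $S$ exactly when $J(p)$ is in $H$. The relation $\alpha\subset J(p)$ is also analytic, being a countable conjunction of analytic conditions. Put

$$\begin{gathered}t(\alpha)=1-\sum_{n\in\alpha}3^{-n},\\ W=\{(p,t(\alpha)):\ \alpha\subset J(p),\text{ and }\alpha\text{ is finite or in }H\}.\end{gathered}\tag{6}$$

Then $W$ is analytic. The finite sets $\alpha$ show that $\inf W_p=t(J(p))$. This value can be attained only by $\alpha=J(p)$, which is infinite. It is therefore attained exactly when $J(p)$ is in $H$, and the lemma is proved.

We now prove the representation theorem for an effectively analytic $S$. Its last assertion follows by applying this case to a universal set.

For (a), take the $L$ of Lemma 1, with $h_1=L$ and $g=z_1(1)$. The infimum is zero for every $p$, and it is attained exactly on $S$.

For (b), return to the unknowns of (3). Let $\Phi$ be the sum of the squares of its left members, and take

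$$L=\Phi+\rho^2(1+\xi^2\rho')^2 .$$

Describe the solution of Theorem 2(iii) in the interval $[0,\epsilon]$, and remain at the origin afterwards. The integral is at most $\epsilon$, so the infimum is always zero.

If $L=0$ on an arc, then $\xi^2\rho'=-1$ up to the first zero of $\rho$, and Theorem 2(i) shows that $p$ is in $S$. If $p$ is in $S$, take the solution $y(t)$ of Theorem 2(ii) and introduce the parameter $x=\int_0^t\xi^2\,dt$. Since $\xi>0$ for $0<t<1$, the inverse function is absolutely continuous. The resulting arc satisfies $L=0$, and reaches the origin at some $x\le1$. It may rest there until $x=1$. This proves (b).

For (d), take the $L$ of Lemma 1 and adjoin a coordinate $y_0$ on which $L$ does not depend. Put

$$G=(1+|y|^2+|y'|^2)^2,\qquad F=G+\epsilon L,\qquad l=(1+2R^2)^2 .$$

The Hessian of $G$ is at least $4(1+|y|^2+|y'|^2)$ times the identity, while that of $L$ is $O(1+|y|^2+|y'|^2)$. So the Hessian of $F$ is positive definite for a small rational $\epsilon>0$. With $h_1=F$, $h_2=G$ and $g=z_1(1)$, the hypotheses (I)–(IX) hold.

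The arcs of Lemma 1 have $|y'|=R$ and $|y|\le R$, so that $\int G\,dx\le l$ when $y_0=0$. Taking $y_0$ to be a suitable multiple of $x(1-x)$ makes this integral equal to $l$, without changing $L$. Under the constraint we have $\int F\,dx=l+\epsilon\int L\,dx$. The infimum is thus $l$, and it is attained exactly on $S$.

For (c), take again the $L$ of Lemma 1, and write $\lambda=1-x$. The functions

$$\begin{aligned}\Lambda&=\lambda^5L\big(y,y'/(2\lambda)\big)+(|y'|^2-4R^2\lambda^2)^2,\\ M&=\lambda^4L\big(y,y'/(2\lambda)\big)-8R^2\lambda(|y'|^2-4R^2\lambda^2)\end{aligned}$$

are polynomials, of degree at most four in $(y,y')$, and

$$|y'|^4+\lambda M=\Lambda+16R^4\lambda^4 .$$

With $G$ as above and $N$ a large integer, put

$$h_1=NG+M,\qquad h_2=NG,\qquad h_3=|y'|^4+(z_1-z_2+\tfrac12)^2,\qquad g=z_3(1).$$

These $h_\sigma$ are non-negative and convex in $y'$ for $0\le x\le1$, and all the hypotheses except (IV) hold. Since $\int_0^1(z_1-z_2)\,dx=\int_0^1\lambda M\,dx$, we obtain

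$$z_3(1)=\tfrac14+\tfrac{16}5R^4+\int_0^1\big[\Lambda+(z_1-z_2)^2\big]\,dx .$$

Now $y'/(2\lambda)$ is the derivative of $y$ with respect to the parameter $1-\lambda^2$. Hence the last integral vanishes exactly when the arc, referred to this parameter, satisfies $L=0$; in that case $M=0$ as well. The arcs of Lemma 1(ii) make both $\Lambda$ and $M$ uniformly small. This proves (c).

We turn to the classification theorem. An arc is determined by $a$, $b$, $y(a)$, and the derivative $y'$, regarded as an element of $L^1(\mathbb R)$ vanishing outside $[a,b]$. In this way the arcs form a complete separable metric space. The end values and the integrals $\int_a^b\min(1,|\phi_\alpha|)\,dx$ are continuous on it. So the pairs consisting of a point $p$ and an arc admissible for $p$ form a closed set. Their image $W$ under $(p,g)$ is analytic, and Lemma 2 shows that the solvability set is a $C_2$-set.

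Conversely, let $S$ be a $C_2$-set, and choose $W\subset[0,1]^{m+1}$ by Lemma 2. Represent $W$, with parameters $(p,t)$, by the problem constructed in (d) for a universal set. Now leave the initial value $t$ free in $[0,1]$, prescribe

$$z_1(1)=z_2(1)=l,\tag{7}$$

and minimize $g=t+z_1(1)$. The conditions (7) force $L=0$. There is accordingly an admissible arc with given $(p,t)$ exactly when $(p,t)$ is in $W$. The values of $g$ form the set $l+W_p$, and the solvability set is $S$. The hypotheses (I)–(IX) still hold.

Finally, consider any problem of kind (a). An arc with finite integral has $y'$ in $L^4$, and the integral varies continuously when a small multiple of $1-x$ is added to a coordinate. So the infimum $i(p)$ is upper semi-continuous. The solvability set is the projection of the Borel set of pairs $(p,y)$ with standard ends and $\int L\,dx\le i(p)$, and is therefore analytic. Together with (a), this completes the proof.

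> ¹⁰ Measurability of the set on which such an infimum is attained is familiar in dynamic programming. Compare Bertsekas and Shreve, *Stochastic Optimal Control: The Discrete-Time Case*, 1978, Chapter 7 and Appendix B.

**4. Consequences and extensions.** Consider first the polynomial control system

$$y'=-u,\qquad z'=L(y,u),\qquad |u|\le R,$$

with $L$ as in Lemma 1. Reversing the arcs shows that $(y^p,0)$ can be reached from the origin at time $1$ exactly when $p$ is in $S$. Thus *the set attainable at a fixed time by a polynomial system with controls in a ball need not be a Borel set.*

Next we consider existence as a decision problem. A set of integers is *complete* in a class if it belongs to the class and every member of the class is its inverse image under a recursive function. Let $J$ be a complete $\Sigma^1_1$ set of positive integers. Such a set is not hyperarithmetical, and in particular is not decidable by means of any finite number of iterations of the halting problem.

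THEOREM 3. (i) *For problems of kind* (a) *with rational coefficients and end points, the existence of a minimum is a complete $\Sigma^1_1$ question.*

(ii) *For problems of Mayer with rational polynomial data, weak inequalities being allowed among the end conditions, it is complete in the class $\Sigma^1_1$ relative to $J$.*

(iii) *There is a problem of kind* (a), *with rational coefficients and end points, which has minimizing arcs but no hyperarithmetical one.*

An arc can be named by a sequence of rational polygons converging rapidly to it in the metric used in §3. The equations of a rational polynomial problem, and inequalities between $g$ and rational numbers, are arithmetical conditions on such a name.

For kind (a) we use convergence of the derivatives in $L^4$. An arc is then minimizing exactly when its integral does not exceed that of any rational polygon with the same ends. This is an arithmetical condition, so existence is $\Sigma^1_1$. Applying the representation theorem to $S=\{1/n:\ n\in J\}$ proves completeness, even with $L$ fixed.

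In the general problem, the statement that some admissible arc has $g<t$, for rational $t$, is $\Sigma^1_1$. It can therefore be decided from $J$. A minimum exists exactly when some admissible arc has $g\le t$ for every $t$ for which this statement is true. Thus existence is $\Sigma^1_1$ relative to $J$.

Conversely, any set of integers in that class has the form $\{n:\ (n,J)\in H\}$, with $H$ a $\Sigma^1_1$ relation. As in (6), let $W$ consist of the pairs $(1/n,t(\alpha))$ for which $\alpha\subset J$, and either $\alpha$ is finite or $(n,\alpha)$ is in $H$. This set is effectively analytic, so the corresponding problem with the conditions (7) can be taken to have rational data. Since $J$ is infinite, it has a minimum at $p=1/n$ exactly when $(n,J)$ is in $H$. This proves (ii).

For (iii) we use Kleene's recursive tree of finite sequences which has infinite branches but no hyperarithmetical one. Put $B_\nu=[0,1]$ for $\nu$ in the tree, let $B_\nu$ be empty otherwise, and take $p=0$. The problem (a) then has a minimum. The values of any minimizing arc at $x=1-e^{-4j-3}$ give the vectors $Z_j$, and hence the $V_j$. Their first components are integers, from which a branch can be computed. So the arc is not hyperarithmetical.

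Lastly we reduce the number of unknown functions, at the expense of the degree. The following lemma is due to Pecker;¹¹ we include the proof.

LEMMA 3. *For each $n$ there is a polynomial $P_n(a_1,\dots,a_n,U)$ with integer coefficients which has a root $U\ge0$ if and only if all the $a_i$ are non-negative. In that case every such root is at most $2\sum a_i$, and one of them depends continuously on the $a_i$.*

Put $P_1=U-a_1$. Given $a_1,\dots,a_{n+1}$, let $s$ be their sum, let $b_i=a_{i+1}(a_1+\dots+a_i)$, and put

$$P_{n+1}(a,U)=P_n\big(b,(U-s)^2\big).$$

By induction this has a real root exactly when all $b_i\ge0$, that is, when no two of the $a_i$ have opposite signs. Every real root then satisfies

$$(U-s)^2\le2\sum b_i=s^2-\sum a_i^2 .$$

So it lies strictly between $0$ and $2s$, unless $a=0$ and $U=0$. A continuous root for non-negative $a_i$ is obtained by adding to $s$ the square root of the continuous root of $P_n(b,\cdot)$.

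THEOREM 4. *Every effectively analytic set $S\subset[0,1]$ is the solvability set of a problem of minimizing $\int_0^1L(x,y,y')\,dx$ with four unknown functions and standard ends, where $L$ is a non-negative rational polynomial satisfying* (VIII).

We first describe a machine with finitely many states and two registers $r_1,r_2$ in $[0,1]$, initially $1$ and $p$. Each register serves as a stack over an alphabet $1,\dots,n$.¹² The letter $a$ is pushed by the map $r\mapsto(r+2a-1)/(2n)$. The images of these maps are disjoint closed intervals, so the top letter can be recognized, and removed by the inverse map. Once a bottom marker has been pushed on each stack, the two can carry out any recursive computation. Two further operations are available.

*Reading a digit of $p$.* Transfer the letters of the second stack to the first, and remove its marker. Apply $r_2\mapsto2r_2$ if $r_2\le\frac12$, or $r_2\mapsto2r_2-1$ if $r_2\ge\frac12$, remembering which was used. Restore the marker and the letters.

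*Choosing a natural number.* Transfer the letters of the first stack to the second. Replace $r_1$ by an arbitrary number in $(0,1]$; call this a *free step*. Then repeatedly either double $r_1$ and push a tally on the second stack, which is allowed if $r_1\le\frac12$, or push a new marker on the first stack and finish, which is allowed if $r_1\ge\frac12$. This must terminate, and it can produce any number of tallies.

At its $j$th stage the machine chooses $\beta_j$ and reads the $j$th binary digit of $p$. It stops unless the closed dyadic interval fixed by the digits read so far meets $B_{\beta|1}\cap\dots\cap B_{\beta|j}$. It therefore has an infinite run exactly when $p$ is in $S$. For every $p$ it has arbitrarily long finite runs, since the first number chosen may be large. Throughout a run, $r_1>0$.

Record the state, numbered $i=0,1,\dots$, by adding $2i$ to $r_2$, the initial state being $0$. The machine now consists of instructions $j=1,\dots,k$, each applicable on a closed rational rectangle. Each acts on each coordinate by a rational map $r\mapsto ar+b$ with $a>0$, except for the coordinate $r_1$ in a free step.

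Next consider a point $\eta=(c,r_1,r_2,w)$ moving for $\tau\ge0$ from $(0,1,p,0)$. Confine $r=(r_1,r_2)$ to a fixed rectangle, with $0\le r_1\le1$, containing all configurations. Allow the following motions, which form a ladder in the $cw$-plane.

*Left rail:* $c=0$, $\dot c=0$, $\dot r=0$, $0\le w\le2k+1$, and $\dot w$ is positive.

*Right rail:* $c=1$, $\dot c=0$, $\dot r=0$, $0\le w\le2k+1$, and $\dot w$ is negative.

*Return rung:* $0\le c\le1$, $\dot c=-1$, $\dot r=0$, $0\le w\le1$, and $\dot w$ has either sign.

*Rung $j$:* $0\le c\le1$, $\dot c=1$, $2j\le w\le2j+r_1$, and $\dot w$ has either sign. For each coordinate $r_i$ on which instruction $j$ acts by $ar_i+b$, we require that

$$(1-c+ca)\,\dot r_i=(a-1)r_i+b,$$

and that $(r_i-cb)/(1-c+ca)$ lie in the interval on which the instruction applies. This quotient is then constant along the rung, so crossing the rung executes the instruction. For $r_1$ in a free step we require only $|\dot r_1|\le1$.

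Put $x=1-e^{-\tau}$ and $y=(1-x)\eta$, so that $y'=\dot\eta-\eta$. Count each rung twice, once for each sign of $\dot w$. Apart from this sign $\chi$, each motion is described for $x<1$ by finitely many weak polynomial inequalities in $e=(x,y,y_1',y_2',y_3')$. We adjoin $0\le x\le1$ and a redundant large bound on $|e|$, so that these inequalities $a_i(e)\ge0$ define a compact set.

For each motion form the polynomial $P_n\big(a(e),(y_4'-\chi M)^2\big)$ of Lemma 3, and let $\Lambda$ be the product of their squares. At a zero of $\Lambda$ the inequalities of some motion hold, and $|y_4'-\chi M|$ has a bound independent of $M$. Choose the integer $M$ so large that at every such zero with $x<1$ we have $\chi\dot w\ge1+|\dot r_1|$.

Suppose that $\Lambda=0$ along an arc with standard ends. On a maximal interval where $0<c<1$, continuity keeps $w$ on a single rung, and this rung is crossed in unit time. Between such intervals the point is on a rail, where $r$ is constant and the point can remain only for a bounded time. So infinitely many instructions are executed in succession.

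No free step can end with $r_1=0$. For the next instruction would have to be the doubling, and on its rung $r_1\equiv0$. Then $w$ would be constant, contrary to $\dot w\ne0$. We thus have an infinite run of the machine, and $p$ is in $S$.

Conversely, any run can be followed with $\Lambda=0$. Ascend the left rail to the proper rung, cross it, descend the right rail, and return. In a free step let $r_1$ vary linearly in $\tau$. On each part of this path the first three coordinates are prescribed smooth functions. We obtain $y_4$ by Peano's theorem from $y_4'=\chi M+U^{1/2}$, where $U$ is the continuous root of Lemma 3. On a rung we reverse $\chi$ whenever $w$ meets an edge. The width of the rung has a positive lower bound during the crossing, so only finitely many reversals are needed.

An infinite run gives in this way a Lipschitz arc with $y(1)=0$ and $\Lambda=0$. A run of $n$ instructions gives $\Lambda=0$ at least up to $x=1-e^{-2n}$, after which we may keep $\eta$ constant. All these arcs and their derivatives have a common bound.

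The zero set of $\Lambda$ is compact. A continuous semi-algebraic function on a closed semi-algebraic set has at most polynomial growth.¹³ Hence, for some $N$, we have $1/\Lambda\le C(1+x^2+|y|^2+|y'|^2)^N$ whenever $|y'|$ is large. Then

$$L=(1+|y'|^2)^{N+1}\Lambda$$

satisfies (VIII). The long finite runs show that the infimum of its integral is always zero, and it is attained exactly on $S$. This proves the theorem.

We do not know whether fewer than four functions can give a non-Borel solvability set for a polynomial integrand.

> ¹¹ *On the elimination of algebraic inequalities*, Pacific Journal of Mathematics, vol. 146 (1990), pp. 305–314. It refines a theorem of Motzkin.
>
> ¹² The representation of stacks by piecewise affine maps is standard. See Moore, Physical Review Letters, vol. 64 (1990), pp. 2354–2357; Asarin, Maler and Pnueli, Theoretical Computer Science, vol. 138 (1995), pp. 35–65.
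>
> ¹³ Bochnak, Coste and Roy, *Real Algebraic Geometry*, Proposition 2.6.2.

## PART II. PROBLEMS IN PARAMETRIC FORM

**5. Positive definite integrals.** The competing curves are now rectifiable. We write $s$ for arc length and $T=dy/ds$ for the unit tangent. An integral $\int f(y,T)\,ds$ has the homogeneous integrand $F(y,y')=|y'|f(y,y'/|y'|)$. It is *positive definite* where $f>0$, and *regular* where $F_{y'y'}$ is positive definite on the directions orthogonal to $y'$. Throughout this part $S\subset[0,1]^m$ is effectively analytic, and $L$, $R$, $y^p$ are those of Lemma 1.

THEOREM 5. *There is a polynomial $f(y,T)\ge\frac34$, of degree four and with integer coefficients, such that $\int f\,ds$ has a minimum among the curves from $y^p$ to the origin if and only if $p$ is in $S$.*

Let $T_\rho=d\rho/ds$, and put $f=L(y,RT)-RT_\rho$. By (4),

$$f\ge(RT_\rho+1)^2-RT_\rho\ge\tfrac34 .$$

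On every competing curve, $\int f\,ds=R+\int L(y,RT)\,ds$. By Lemma 1(ii) the infimum is $R$. If it is attained, then $T_\rho=-1/R$, so the curve has length $R$. With the parameter $x=s/R$ it is an arc with standard ends on which $L=0$. Conversely, every such arc attains the infimum. The theorem follows from Lemma 1(i).

**6. The isoperimetric problem.** Suppose that $F$ is positive definite and regular on a ball. The functions $h_1=F$, $h_2=|y'|$ then satisfy Graves's hypotheses for the parametric case. There is consequently a minimum of $\int F$ among the curves in the ball which join two points and have length *at most* $l$, whenever such curves exist. The next theorem shows what can happen when the length is required to *equal* $l$.

THEOREM 6. *There is a rational polynomial $f(y,T)$ of degree six, whose integral is positive definite and regular on the ball $|y|\le R+1$, with the following property. Among the curves of length $R+p_1$ from $y^{(0,p_2,\dots,p_m)}$ to the origin, $\int f\,ds$ has a minimum if and only if $p$ is in $S$. The coefficients of $f-1$ may be taken as small as we please.*

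*In particular, there are a single such $f$ and a single $R$ for which, as the initial point varies, the set of lengths in $[R,R+1]$ admitting a minimum runs through all the analytic subsets of that interval.*

Let $e$ be the unit vector along the axis of $q_1$, and put

$$f=1+\epsilon\,L(y,RT)\,\big[(1-\rho)^2+|T-e|^2\big].$$

Every competing curve lies in the stated ball. For small rational $\epsilon>0$ the integral is positive definite and regular there, since arc length has these properties.

Go from the initial point a distance $p_1$ in the direction $e$. On this segment $f=1$, and it ends at $y^p$. Continue along an arc of Lemma 1, which has length $R$. By part (ii) of the lemma the infimum of the integral is $R+p_1$, and by part (i) it is attained if $p$ is in $S$.

Suppose conversely that it is attained. At almost every point of a minimizing curve, either $\rho=1$ and $T=e$, or $L(y,RT)=0$ and $T_\rho=-1/R$. Thus $\rho$ never increases, and it equals $1$ precisely on an initial interval $0\le s\le s_0$. On that interval $T_\rho=0$, so the first alternative holds. Beyond it the second holds, and the remaining length is exactly $R$.

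It follows that $s_0=p_1$, and that the curve is at $y^p$ when $s=s_0$. Its remaining part, with the parameter $x=(s-s_0)/R$, is an arc with standard ends on which $L=0$. So $p$ is in $S$.

The last assertion is obtained by taking $m=2$ and letting $S$ be a universal set.
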